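# Branch Codes Make Variance Reduction Work for Piecewise-Smooth Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Lipschitz nonconvex objective that is a continuous selection of $m$ branch functions, each an expectation with bounded-variance, mean-square Lipschitz sample gradients. Only the active branch can be sampled, and each sample is used once, at a batch of points. We determine the value of knowing the exact, sample-independent *code* of the active branch. With codes, a $(\delta,\epsilon)$-Goldstein stationary point can be found with $\widetilde O(m\epsilon^{-3})$ stochastic gradients. This count depends on neither $\delta$ nor the dimension, although the number of code queries grows like $1/\delta$. For $\delta$ of order $\epsilon$ and $m=O(1/\epsilon)$, the count is optimal in high dimension up to a logarithm. Without codes, $O(\log(1/\epsilon))$ branches already force every randomized algorithm to use $\widetilde\Omega(\epsilon^{-4})$ stochastic gradients in the same regime, as many as for an arbitrary Lipschitz objective.

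## 1 Introduction

This paper concerns the problem
$$
\min_{x\in\mathbb R^n} f(x),\qquad f(x)=f_{\operatorname{code}(x)}(x),\qquad f_\theta(x)=\mathbb E_\xi[\psi_\theta(x,\xi)].\tag{1.1}
$$
The branch functions $f_\theta$ are smooth, and $\operatorname{code}(x)$ names the branch in use at $x$. The objective is Lipschitz, but it need not be a maximum of its branches, weakly convex, or Clarke regular.

### 1.1 Motivation

Luo [1] observed that a program evaluating a piecewise-smooth function can report its active branch at almost no cost. That paper asks whether recording these codes leads to better algorithms, and it supports a positive answer with convergence results and experiments. It closes by proposing stochastic branch functions, as in (1.1), for further study.

The two questions are closely linked. An exact gradient already says much about which branch is active, while a noisy gradient may say almost nothing. Moreover, variance reduction subtracts sample gradients at nearby points, and it needs both points to lie on the same branch.

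We prove three results, under Assumption 2.1 and in the oracle model of Definition 2.3. In this summary the stationarity radius $\delta$ is proportional to $\epsilon$, and all other constants except $m$ are fixed.

1. With codes, $\widetilde O(m\epsilon^{-3})$ stochastic gradients and $\widetilde O(m^2\epsilon^{-2})$ code queries suffice. No function values are needed (Theorem 3.1).
2. With codes, $\Omega(m\epsilon^{-3})$ stochastic gradients are necessary in high dimension, for $13\le m=O(1/\epsilon)$ (Theorem 4.1).
3. Without codes, $\widetilde\Omega(\epsilon^{-4})$ stochastic gradients are necessary in high dimension, even for $m=O(\log(1/\epsilon))$ (Theorem 4.2).

Thus, on one and the same class of problems, branch codes lower the optimal exponent from four to three.

### 1.2 Review of related works

For smooth objectives with mean-square Lipschitz sample gradients, the recursive estimator of SARAH [2] and SPIDER [3] gives complexity $O(\epsilon^{-3})$. Arjevani et al. [4] proved that this is optimal. Variance reduction also handles a known convex regularizer [5] or a known convex outer function [6]. Problem (1.1) need not have either form.

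For Lipschitz objectives, finite-time guarantees for Goldstein stationarity [7] were developed in [8, 9]. Cutkosky, Mehta and Orabona [10] obtained the optimal stochastic rate $O(\delta^{-1}\epsilon^{-3})$. To our knowledge, this is the best previous bound for (1.1). Kornowski [11] showed that zero-respecting algorithms cannot improve it on general Lipschitz functions, even without noise.

Piecewise smoothness has been exploited with exact oracles by Han and Lewis [12], Zhang and Sra [13], and Lin and Zhang [14], under convexity or weak convexity. Active-branch information is used in manifold sampling [15] and in branch-extended automatic differentiation [16].

Our algorithm takes one representative point per branch from [1], the minimum-norm direction from [7], and the gradient estimator from [2, 3]. Its line search is related to the bisection of Kong and Lewis [17] and to the pairs of points on a common piece used in [13], but it reads only codes. Our lower bounds use the principle of a chain of hidden directions [18], revealed one at a time by rare samples [4]. The main new construction stores such a chain in the *selection rule* of logarithmically many affine functions.

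**Table 1.** Comparison of related works, with $\delta\asymp\epsilon$.

| Literature | Objective | Gradients | Codes | Guarantee |
|---|---|---|---|---|
| [1] | piecewise smooth | exact | yes | asymptotic and local |
| [13] | weakly convex, fixed number of pieces | exact | no | $\epsilon^{-2}$ rate, Moreau stationarity |
| [3, 4] | smooth | stochastic | – | $\Theta(\epsilon^{-3})$ |
| [10] | Lipschitz | stochastic | no | $\Theta(\epsilon^{-4})$ |
| **This paper** | $13\le m=O(1/\epsilon)$ branches | stochastic | yes | $\widetilde\Theta(m\epsilon^{-3})$ |
| **This paper** | $O(\log(1/\epsilon))$ branches | stochastic | no | $\widetilde\Omega(\epsilon^{-4})$ |

## 2 Encoding of stochastic piecewise-differentiable functions

Unmarked norms are Euclidean, and $\partial f$ is the Clarke differential. The symbols $\widetilde O$ and $\widetilde\Omega$ hide logarithmic factors.

**Definition 2.1 (encoding).** An *encoding* of a Lipschitz function $f:\mathbb R^n\to\mathbb R$ consists of finitely many $C^1$ functions $f_\theta:\mathbb R^n\to\mathbb R$, $\theta\in\Theta$, and a Borel map $\operatorname{code}:\mathbb R^n\to\Theta$ such that
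$$
f(x)=f_{\operatorname{code}(x)}(x),\qquad \nabla f_{\operatorname{code}(x)}(x)\in\partial f(x)\qquad\text{for all }x.
$$

The second condition holds whenever $x$ lies in the closure of the interior of $\{f=f_{\operatorname{code}(x)}\}$. We need only one active branch at each point. Our algorithm treats codes as names and only tests them for equality.

**Definition 2.2 (Goldstein stationarity).** Let $\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial f(y)$. The point $x$ is *$(\delta,\epsilon)$-stationary* if $\partial_\delta f(x)$ contains a vector of norm at most $\epsilon$.

**Assumption 2.1.** The encoded function $f$ satisfies the following conditions, with known constants $G,\Delta,\sigma,L,m$.

1. It is $G$-Lipschitz, and $f(0)-\inf f\le\Delta$.
2. For every $\theta$, one has $f_\theta=\mathbb E\psi_\theta(\cdot,\xi)$ and $\nabla f_\theta=\mathbb E\nabla\psi_\theta(\cdot,\xi)$. For all $x,y$,
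$$
\mathbb E\|\nabla\psi_\theta(x,\xi)-\nabla f_\theta(x)\|^2\le\sigma^2,\qquad
\mathbb E\|\nabla\psi_\theta(x,\xi)-\nabla\psi_\theta(y,\xi)\|^2\le L^2\|x-y\|^2.
$$
3. At most $m$ different codes occur in any closed ball of radius $\sigma/L$.

By Jensen's inequality, each $\nabla f_\theta$ is $L$-Lipschitz. Condition 3 holds if $|\Theta|\le m$, but it allows many more branches in total.

**Definition 2.3 (oracle model).** Write $g(x,\xi)=\nabla\psi_{\operatorname{code}(x)}(x,\xi)$. In a *round*, an algorithm names finitely many points. A fresh sample $\xi$ is drawn, the algorithm receives $g(x,\xi)$ and $\psi_{\operatorname{code}(x)}(x,\xi)$ at each named point, and the sample is discarded. Each point counts as one *gradient evaluation*. An algorithm *with codes* may also make *code queries* between rounds, each returning $\operatorname{code}(x)$ at a chosen point. Algorithms may be randomized.

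Without codes, this is the multi-point model of [4]. Our method uses at most two points per round and ignores the function values.

**Example 2.1.** Let $f(x)=\mathbb E\,\mathcal L(h(x),\xi)$, where $h$ is a continuous selection of maps $h_\theta$. For instance, $h$ may clip, soft-threshold or sort the parameters of a model. Suppose that $\mathcal L\ge0$, that $f$ is finite, and that all $h_\theta$ and $\mathcal L(\cdot,\xi)$ have uniformly bounded first and second derivatives. Then Assumption 2.1 holds with $\psi_\theta=\mathcal L(h_\theta(\cdot),\xi)$. The code is determined by $h$, without sampling.

**Example 2.2.** Let $f(x)=\mathbb E(1+\xi)|x|$ on $\mathbb R$, with $\xi=\pm\sigma$ equally likely. Sample gradients at two points with the same code are equal. However, $g(t,\xi)-g(-t,\xi)$ has variance $4\sigma^2$ for every $t>0$.

The code in Definition 2.1 is exact and does not depend on $\xi$. Our model therefore excludes kinks that move with the data, and active branches that must themselves be estimated.

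## 3 A variance-reduced descent method with branch information

The method is given in Algorithm 1. For each discovered branch $\theta$, it keeps a representative point $z_\theta$ with code $\theta$ and an estimate $v_\theta$ of $\nabla f_\theta(z_\theta)$. When the branch is met again, **BranchUpdate** transports the estimate to the new point, however many other branches were visited in between. It maintains $J$ copies of the estimate to control the failure probability.

A line search based on sampled function values would be too expensive. The function **CodeSearch** instead uses codes either to certify descent or to find a branch that the search direction has overlooked.

Throughout this section, $0<\epsilon\le\min\{\sigma,G\}$ and $\delta>0$. The permitted failure probability is $\beta\in(0,1)$.

**Table 2.** Parameters of Algorithm 1.

| Parameter | Meaning |
|---|---|
| $\eta=\epsilon/24$ | target accuracy of one copy |
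| $\rho=\epsilon/(12L)$ | distance within which an estimate is reused |
| $\alpha=\min\{\delta,\rho/4\}$ | step length |
| $\kappa=\epsilon\alpha/(8mG)$ | bisection tolerance |
| $R=\sigma/L$ | distance after which an estimate is restarted |
| $B(s)=\lceil32L\sigma s/\eta^2\rceil$ | batch size for a move of length $s$ |
| $E=1+16\Delta L/(\epsilon\sigma)$ | bound on the number of groups in Lemma 3.1 |
| $J$, the least odd integer $\ge\log_2(2mE/\beta)$ | number of copies |

---

**Algorithm 1.** Variance-reduced descent with branch codes.

Set $x^0=0$. For $t=0,1,\dots,\lfloor4\Delta/(\epsilon\alpha)\rfloor$:

1. Set $\mathcal C=\{\operatorname{code}(x^t)\}$ and call BranchUpdate$(x^t)$.
2. Let $v$ be the element of least norm in $\operatorname{conv}\{v_\theta:\theta\in\mathcal C\}$. If $\|v\|\le3\epsilon/4$, stop and output $x^t$.
3. Put $e=v/\|v\|$ and call CodeSearch$(x^t,e,\mathcal C)$. If it accepts, set $x^{t+1}=x^t-\alpha e$. If it returns a point $y$, add $\operatorname{code}(y)$ to $\mathcal C$, call BranchUpdate$(y)$, and go to step 2.

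If the loop finishes without stopping, output $x^0$.

**Function CodeSearch$(x,e,\mathcal C)$.** Write $y(s)=x-se$.

1. Set $a=0$ and $\mathcal U=\{\operatorname{code}(x)\}$.
2. If $\operatorname{code}(y(\alpha))\in\mathcal U$, accept.
3. Bisect $[a,\alpha]$, keeping the code at the left endpoint in $\mathcal U$ and the code at the right endpoint outside $\mathcal U$. Stop at an interval $[b,b']$ of length at most $\kappa$.
4. If $\operatorname{code}(y(b'))\notin\mathcal C$, return $y(b')$. Otherwise add this code to $\mathcal U$, set $a=b'$, and go to step 2.

**Procedure BranchUpdate$(y)$.** Let $\theta=\operatorname{code}(y)$. If $\theta$ has a representative, let $s=\|y-z_\theta\|$, and return at once if $s\le\rho$. In all other cases, perform the following *update*.

1. If $\theta$ has no representative or $s_\theta+s>R$, *restart*. Set $s_\theta=0$, and let each of $v_\theta^1,\dots,v_\theta^J$ be the mean of $g(y,\xi)$ over its own $B(R)$ fresh samples.
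2. Otherwise, *transport*. Increase $s_\theta$ by $s$, and add to each $v_\theta^j$ the mean of $g(y,\xi)-g(z_\theta,\xi)$ over its own $B(s)$ fresh samples.
3. Set $z_\theta=y$. Let $v_\theta$ be a copy whose median distance to the $J$ copies is smallest.

---

The main result of this section is Theorem 3.1. We first analyze the line search. A segment may cross infinitely many kinks, but the search never needs to look between two points with the same code.

**Proposition 3.1.** *Let $\|e\|=1$, $|\mathcal C|\le m$ and $\operatorname{code}(x)\in\mathcal C$. Then CodeSearch makes $O(m\log(8mG/\epsilon))$ code queries. Suppose also that*
$$
\langle\nabla f_\theta(x-se),e\rangle\ge\epsilon/2\qquad(\theta\in\mathcal C,\ 0\le s\le\alpha).\tag{3.1}
$$
*If CodeSearch accepts, then $f(x-\alpha e)\le f(x)-\epsilon\alpha/4$.*

*Proof.* Each bisection either ends the search or enlarges $\mathcal U\subseteq\mathcal C$. Hence there are at most $m$ bisections, each with at most $\lceil\log_2(\alpha/\kappa)\rceil$ queries.

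Let $D(s)=f(y(s))-f(x)+\epsilon s/2$. This function is $2G$-Lipschitz. Suppose that $s\le s'$ and that $y(s)$ and $y(s')$ have the same code $\theta\in\mathcal C$. Then $f=f_\theta$ at both points, so (3.1) gives
$$
D(s')\le D(s).\tag{3.2}
$$
We show that, whenever step 2 is reached,
$$
D(s)\le2G\kappa(|\mathcal U|-1)\quad\text{for all }s\in[a,\alpha]\text{ with }\operatorname{code}(y(s))\in\mathcal U.
$$
Initially this follows from (3.2) and $D(0)=0$. After a bisection, the bound applies to $b$, and $D(b')\le D(b)+2G\kappa$. By (3.2), the resulting bound at $b'$ extends to all later points with the newly added code. This proves the invariant.

On acceptance it gives $D(\alpha)\le2Gm\kappa=\epsilon\alpha/4$, as required. ∎

The next lemma counts the gradient evaluations. It holds on every run, whether or not the estimates are accurate.

**Lemma 3.1.** *Algorithm 1 performs at most $2mE$ restarts and $O(mEJ\sigma^2/\epsilon^2)$ gradient evaluations.*

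*Proof.* Divide the iterations into consecutive groups of $\lfloor R/(2\alpha)\rfloor\ge R/(4\alpha)$ iterations, the last group possibly shorter. There are at most $E$ groups. All code queries of a group lie within $R/2$ of its first iterate, so at most $m$ branches are updated in it.

Fix a group and a branch. The first update of this branch in the group costs at most $2JB(R)$ evaluations. Consider a later update in iteration $t'$, and let $t$ be the iteration of the preceding one. The two representatives lie within $\alpha$ of $x^{t'}$ and $x^t$, and their distance satisfies $s>\rho\ge4\alpha$. Hence
$$
s/2\le s-2\alpha\le\|x^{t'}-x^t\|\le\alpha(t'-t).
$$
The lengths $s$ of all later updates in the group therefore sum to at most $R$. In particular, at most one of these updates is a restart.

For $s>\rho$ we have $B(s)\le64L\sigma s/\eta^2$. The later transports thus cost at most $128J\sigma^2/\eta^2$ evaluations together. Summing over branches and groups proves both bounds. ∎

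The copies of an estimate are not independent, because the query points depend on all of them. A product supermartingale handles this dependence.

**Lemma 3.2.** *With probability at least $1-\beta$, the inequality $\|v_\theta-\nabla f_\theta(z_\theta)\|\le\epsilon/8$ holds after every update.*

*Proof.* An *epoch* consists of a restart of a branch and the transports of that branch before its next restart. Number the epochs by their starting times and fix one index. During that epoch, with $\theta$ its branch, put
$$
Z^j=\|v_\theta^j-\nabla f_\theta(z_\theta)\|^2+\frac{\eta^2}{32}\Big(1-\frac{s_\theta}{R}\Big).
$$
Set $Z^j=\eta^2/16$ before the epoch, and freeze $Z^j$ after it. Since $s_\theta\le R$, these variables are nonnegative.

At the restart, the conditional mean-square error is at most $\sigma^2/B(R)\le\eta^2/32$. In a transport, $y$ and $z_\theta$ have the same code, so
$$
g(y,\xi)-g(z_\theta,\xi)=\nabla\psi_\theta(y,\xi)-\nabla\psi_\theta(z_\theta,\xi).
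$$
The increment of the error then has conditional mean zero and second moment at most $L^2s^2/B(s)\le\eta^2s/(32R)$. Thus each $Z^j$ is a supermartingale, with time indexed by the updates.

Given the past, different copies are updated independently. Consequently $\prod_{j\in I}Z^j$ is a nonnegative supermartingale for every $I\subseteq\{1,\dots,J\}$. By Ville's inequality (Appendix A), the probability that all copies in $I$ ever have error above $\eta$ simultaneously is at most $16^{-|I|}$.

Take a union bound over the sets with $|I|=(J+1)/2$. With probability at least $1-2^{-J}$, more than half of the copies have error at most $\eta$ at every moment of the epoch. Proposition A.2 then bounds the error of $v_\theta$ by $3\eta=\epsilon/8$. Finally, there are at most $2mE$ epochs, and $2mE\,2^{-J}\le\beta$. ∎

**Theorem 3.1 (upper bound with codes).** *Let Assumption 2.1 hold, and let $0<\epsilon\le\min\{\sigma,G\}$ and $\delta>0$. With probability at least $1-\beta$, Algorithm 1 outputs a $(\delta,\epsilon)$-stationary point. It uses*
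$$
O\left(m\Big(\frac{\Delta L\sigma}{\epsilon^3}+\frac{\sigma^2}{\epsilon^2}\Big)\log\frac{2mE}{\beta}\right)
$$
*gradient evaluations and*
$$
O\left(m^2\Big(1+\frac{\Delta}{\delta\epsilon}+\frac{\Delta L}{\epsilon^2}\Big)\log\frac{8mG}{\epsilon}\right)
$$
*code queries.*

*Proof.* The first count is Lemma 3.1. In iteration $t$, every $\theta\in\mathcal C$ entered as the code of a point $y_\theta$ with $\|y_\theta-x^t\|\le\alpha\le R$. Hence $|\mathcal C|\le m$, and there are at most $m$ searches per iteration. Proposition 3.1 and $1/\alpha\le1/\delta+48L/\epsilon$ give the second count.

For correctness, work on the event of Lemma 3.2. Since $\|y_\theta-z_\theta\|\le\rho$, every $w$ with $\|w-x^t\|\le\alpha$ satisfies
$$
\|v_\theta-\nabla f_\theta(w)\|\le\epsilon/8+L(\rho+2\alpha)\le\epsilon/4\qquad(\theta\in\mathcal C).\tag{3.3}
$$

*Claim 1. If the algorithm stops in step 2, then $x^t$ is $(\delta,\epsilon)$-stationary.*

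In the convex combination defining $v$, replace each $v_\theta$ by $\nabla f_\theta(y_\theta)\in\partial f(y_\theta)$. The result lies in $\partial_\delta f(x^t)$. By (3.3), its norm is at most $\epsilon$.

*Claim 2. Every accepted step decreases $f$ by at least $\epsilon\alpha/4$.*

Proposition A.1 gives $\langle v_\theta,e\rangle\ge\|v\|>3\epsilon/4$ for $\theta\in\mathcal C$. Together with (3.3), this yields (3.1), and Proposition 3.1 applies.

If every iteration ended with an accepted step, Claim 2 would give a total decrease greater than $\Delta$. The algorithm therefore stops in step 2, and Claim 1 completes the proof. ∎

## 4 Lower bounds with and without branch information

Both hard instances hide a sequence of keys, and every stationary point lies close to the last key. Only a rare sample reveals a new key, and only to an algorithm that already knows the preceding one. In this section, $C$ denotes absolute constants whose values may change.

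### 4.1 A chain of hidden keys

Fix integers $T,q\ge1$ and *keys* $u_1,\dots,u_T\in\{\pm q^{-1/2}\}^q$. The variables are a *clock* $\tau\in\mathbb R$ and *blocks* $x_1,\dots,x_T\in\mathbb R^q$. Write $d_k=\|x_k-u_k\|$, and put $e_k=(x_k-u_k)/d_k$ when $d_k>0$.

Fix smooth nonnegative functions on $[0,\infty)$ with the following properties.

- $\varphi$ is nonincreasing, equals $1$ on $[0,\frac18]$, and vanishes on $[\frac14,\infty)$.
- $\mu$ is nonincreasing, constant near $0$ and zero on $[\frac12,\infty)$, with $\mu'\le-1$ on $[\frac1{16},\frac38]$.
- $\lambda$ is nonincreasing, constant near $0$ and zero on $[5,\infty)$, with $\lambda'\le-1$ on $[\frac38,4]$.
- $\nu$ is nondecreasing and zero on $[0,2]$, with $\nu'=1$ on $[3,\infty)$.

Let
$$
S(t)=\int_{-\infty}^t(1-|s|)_+\,ds,\qquad S_0(t)=\int_0^t\max\{-1,\min\{1,2s-1\}\}\,ds,
$$
and define
$$
H(\tau,x)=S_0(\tau)+\sum_{k=1}^T\big[\nu(\|x_k\|)-\mu(d_k)-2\varphi(d_k)S(\tau-k)\big]-\sum_{k=1}^{T-1}\varphi(d_{k+1})\lambda(d_k).
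$$
The next lemma says that, wherever $\nabla H$ is small, the clock points to the first block that is far from its key.

**Lemma 4.1.**

*(a) $\nabla H$ is $C$-Lipschitz, $\|\nabla H\|\le C\sqrt T$, and $H(0)-\inf H\le CT$.*

*(b) $\langle\nabla_{x_k}H,e_k\rangle\ge0$ whenever $d_k>0$.*

*(c) Suppose that $d_T>\frac12$, $|\partial_\tau H|<\frac14$, and $\|\nabla_{x_j}H\|<\frac14$ for all $j$. Then some $k\in\{1,\dots,T\}$ satisfies*
$$
|\tau-k+\tfrac12|<\tfrac18,\qquad\|x_k\|<3,\qquad d_k>\tfrac38,\qquad d_{k-1}<\tfrac1{16}\ \text{ if }k>1.\tag{4.1}
$$

*Proof.* (a) The radial functions are constant near their centers, so their first and second derivatives are bounded independently of $q$. Only neighboring blocks interact. Also, $S'(\tau-k)\ne0$ for at most two indices $k$. The Hessian exists for $\tau\notin\mathbb Z$, and it is block tridiagonal with bounded blocks, apart from boundedly many bounded blocks involving $\tau$. This gives the first bound. The others follow because each block of the gradient is bounded, each summand is bounded below, and $H(0)\le0$.

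(b) Every term involving $d_k$ is nondecreasing in $d_k$. The term $\nu(\|x_k\|)$ contributes only when $\|x_k\|\ge2$, and then
$$
\Big\langle\frac{x_k}{\|x_k\|},e_k\Big\rangle\ge\frac{\|x_k\|-1}{\|x_k\|+1}>0.
$$

(c) Every contribution in (b) is nonnegative. If $\|x_j\|\ge3$, the $\nu$ term contributes at least $\frac12$. If $d_j\in[\frac1{16},\frac38]$, the $\mu$ term contributes at least $1$. Both cases are excluded by hypothesis. Hence each block is either *solved*, meaning $d_j<\frac1{16}$, or has $\frac38<d_j<4$.

If block $j+1$ were solved and block $j$ were not, the $\lambda$ term would contribute at least $1$. The solved blocks are therefore $1,\dots,k-1$ for some $k$, and $k\le T$ because $d_T>\frac12$. Since $S_0'(\tau)=1-2\sum_{j\le0}S'(\tau-j)$, we obtain
$$
\partial_\tau H=1-2\sum_{j\le k-1}S'(\tau-j)=S_0'(\tau-k+1).
$$
The bound $|\partial_\tau H|<\frac14$ now gives the first inequality of (4.1). ∎

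### 4.2 Two hard instances

Both instances have the form
$$
F=A+W,\qquad W=\min\{0,W_1,\dots,W_T\}.
$$
The gradient of $A$ is $\Lambda$-Lipschitz, and $W$ is a continuous selection of smooth functions $w_\theta$. The branches are $A+w_\theta$, with samples
$$
\psi_\theta(\cdot,\xi)=A+\frac{\xi}{p}\,w_\theta,\qquad\xi\sim\operatorname{Bernoulli}(p).\tag{4.2}
$$
The term $W_k$ creates a slope toward $u_k$. It includes a *gate*, which keeps it inactive unless the point carries information about $u_{k-1}$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$.

**Instance I (for algorithms with codes).** Fix an integer $M\ge3$. Let $\operatorname{hub}(x)=\frac12\|x\|^2$ for $\|x\|\le4$, and $\operatorname{hub}(x)=4\|x\|-8$ otherwise. Put
$$
\begin{aligned}
A&=200H+\sum_{k=1}^T\operatorname{hub}(x_k),\\
W_k&=\max\big\{-\langle u_k,x_k\rangle-4,\ \ 32(\tau-k),\ \ 32(k-1-\tau),\ \ \operatorname{gate}_k\big\},\\
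\operatorname{gate}_k&=32\Big(\sqrt{1+\|x_{k-1}\|^2/M^2}-\tfrac12-\langle u_{k-1},x_{k-1}\rangle\Big).
\end{aligned}
$$
The gate is omitted for $k=1$. We can take $\Lambda\ge2$ to be an absolute constant. The function $W$ is $43$-Lipschitz with values in $[-16,0]$, and $W_k<0$ only if $k-1<\tau<k$.

Call the entries $P_{k,i}$, $i\le4$, of these maxima *pieces*. We merge pieces whose indices $k$ agree modulo $M$. Fix a smooth compactly supported $\zeta$ with $\zeta(s)=s$ on $[-16,16]$, and set
$$
w_{j,i}=\sum_{k\equiv j\ (\mathrm{mod}\ M)}\chi\Big(\frac{\tau-k+1/2}{M}\Big)\,M\zeta\Big(\frac{P_{k,i}}{M}\Big).
$$
Together with $w_0=0$, this gives $4M+1$ branches. The summands have disjoint supports, and the pieces have Hessians of norm at most $32/M^2$. The product rule therefore gives an absolute constant $C_1$ with
$$
\|\nabla w_\theta\|\le C_1,\qquad\|\nabla^2w_\theta\|\le C_1/M.\tag{4.3}
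$$

The sets $\{W=0\}$ and $\{W=W_k=P_{k,i}<0\}$ form a finite cover by locally closed sets. The union of their interiors is therefore dense. The *piece index* of a point names the first of these sets, in a fixed order, whose interior has the point in its closure. The code is $0$ or $(k\bmod M,i)$, respectively. On each interior, $W$ equals the corresponding $w_\theta$, so Definition 2.1 holds.

**Instance II (for algorithms without codes).** Add a *register* $r=(a,y)\in\mathbb R^q\times\mathbb R^q$, and let $u_0=q^{-1/2}(1,\dots,1)$. Put
$$
W_k=\max\big\{\|y-u_k\|_\infty-6,\ \operatorname{gate}_k\big\},\qquad
\operatorname{gate}_k=1-\min_i\sqrt q\,u_{k-1,i}\,a_i.
$$
Thus $W$ is a lookup table in which the address $u_{k-1}$ holds the entry $u_k$. It is $1$-Lipschitz with values in $[-6,0]$. However large $T$ is, $W$ is a selection of the same $6q+1$ affine functions
$$
0,\qquad1\pm a_i,\qquad\pm y_i\pm q^{-1/2}-6.
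$$
These are the $w_\theta$. The code of a point is the first $\theta$ for which the point lies in the closure of the interior of $\{W=w_\theta\}$. It is determined by $W$ on any neighborhood of the point.

The smooth part ties the register to the block indicated by the clock. With $\varphi(d_0):=1$ and $\omega=1/(32\sqrt q)$, define
$$
\begin{aligned}
\Phi(\tau,x)&=\sum_{k=1}^T\chi(\tau-k+\tfrac12)\Big(8\sqrt q\,\varphi(d_{k-1})\,u_{k-1},\ \ \chi(\|x_k\|/16)\,x_k\Big),\\
V&=2\sqrt{\omega^2+\|r-\Phi(\tau,x)\|^2},\qquad A=KH+V.
\end{aligned}
$$
At most one summand of $\Phi$ is nonzero at a time, so the first and second derivatives of $\Phi$ are bounded by $C\sqrt q$. It follows that $\|\nabla V\|\le C\sqrt q$ and $\|\nabla^2V\|\le Cq^{3/2}$. Choose $K=C\sqrt q$ large enough that $\|\nabla V\|+1<K/4$ everywhere. We can then take $\Lambda=Cq^{3/2}\ge4$.

**Proposition 4.1.** *Let $\epsilon_0=1/8$ in Instance I and $\epsilon_0=1/(8\sqrt q)$ in Instance II. Let $\delta_0=\epsilon_0/\Lambda$. In Instance II, assume that $u_0,\dots,u_T$ are distinct. Then every $(\delta_0,\epsilon_0)$-stationary point of $F$ has $d_T\le\frac12$.*

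*Proof.* Suppose that $z$ is such a point and $d_T>\frac12$. Since $\nabla A$ is $\Lambda$-Lipschitz, there is $w\in\partial_{\delta_0}W(z)$ with
$$
\|\nabla A(z)+w\|\le2\epsilon_0\le\tfrac14.\tag{4.4}
$$

*Instance I.* By (4.4), the clock component and each block of $200\nabla H$ have norm at most $4+43+\frac14<50$. Lemma 4.1(c) gives an index $k$ satisfying (4.1).

Since $\delta_0\le\frac1{16}$, the inequalities
$$
|\tau-k+\tfrac12|<\tfrac14,\qquad\|x_k\|<4,\qquad d_{k-1}<\tfrac18\ \text{ if }k>1
$$
hold on a neighborhood of the closed $\delta_0$-ball around $z$. There both clock pieces of $W_k$ are below $-8$, and $\operatorname{gate}_k\le32(\frac98-\frac12-\frac78)=-8$. The first piece lies in $(-8,0)$, and all other $W_j$ are positive. Thus $W=-\langle u_k,x_k\rangle-4$ on this neighborhood.

By Lemma 4.1(b), the $k$th block of $\nabla A(z)+w$ has inner product with $e_k$ at least
$$
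\langle x_k-u_k,e_k\rangle=d_k>\tfrac38.
$$
This contradicts (4.4).

*Instance II.* Here $W$ depends only on $r$. The choice of $K$ and (4.4) give $\|\nabla H\|<\frac14$, so (4.1) holds for some $k$. Near $z$ we then have $\Phi=(8\sqrt q\,u_{k-1},x_k)$, and hence
$$
\nabla_{x_k}V+\nabla_yV=0.\tag{4.5}
$$
If $\|r-\Phi\|\ge\omega$, then $\|\nabla_rV\|\ge\sqrt2$. This is incompatible with (4.4) and $\|w\|\le1$. So $\|r-\Phi\|<\omega$.

Since $\delta_0\le\omega$, every register value $r'=(a',y')$ within $\delta_0$ of $r$ lies in the open ball of radius $2\omega$ around $(8\sqrt q\,u_{k-1},x_k)$. On that ball, $\operatorname{gate}_k<-6$ and $\|y'-u_k\|_\infty<5$. All other gates are positive there, because the keys are distinct. Therefore $W(r')=\|y'-u_k\|_\infty-6$.

A subgradient $w'$ of this function with respect to $y'$ satisfies $\|w'\|\le1$ and $\langle w',y'-u_k\rangle=\|y'-u_k\|_\infty$. Using $d_k>\frac38$, we obtain
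$$
\langle w',x_k-u_k\rangle\ge\|x_k-u_k\|_\infty-4\omega\ge\frac{d_k}{\sqrt q}-\frac1{8\sqrt q}\ge\frac{2d_k}{3\sqrt q}.
$$
By averaging, the same bound holds for the $y$ component of $w$.

Take the direction that equals $e_k$ in both $x_k$ and $y$ and is zero elsewhere. Its norm is $\sqrt2$. By (4.5) and Lemma 4.1(b), its inner product with $\nabla A(z)+w$ is at least $2/(3\sqrt q)$. This exceeds $2\sqrt2\,\epsilon_0$ and contradicts (4.4). ∎

### 4.3 Analysis of the sample complexity

We now draw the keys independently and uniformly. Say that a point *touches* key $k$ if $d_k\le\frac12$, or if $k<T$ and $\operatorname{gate}_{k+1}\le0$. For a fixed point, this event depends only on $u_k$. We bound its probability as follows.

- Any two keys within $\frac12$ of a fixed block have inner product at least $\frac12$. Hoeffding's inequality (Appendix A) thus gives $\Pr(d_k\le\frac12)\le e^{-q/8}$.
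- In Instance I, $\operatorname{gate}_{k+1}\le0$ implies $\langle u_k,x_k\rangle>\|x_k\|/(2M)$.
- In Instance II, $\operatorname{gate}_{k+1}\le0$ determines every sign of $u_k$.

A fixed point therefore touches key $k$ with probability at most
$$
\pi_{\rm I}=2e^{-q/(8M^2)}\quad\text{or}\quad\pi_{\rm II}=2e^{-q/8},\tag{4.6}
$$
respectively.

In Instance I, codes can leak information about a key that has not yet been revealed. The next lemma accounts for this by a union bound over all possible sequences of piece indices.

**Lemma 4.2.** *Consider an algorithm with at most $N\le T/(8p)$ gradient evaluations. Its output satisfies $d_T>\frac12$ with probability at least $\frac{13}{16}$ in each of the following cases.*

*(a) It runs on Instance I with at most $Q$ code queries, and $(4T+1)^{N+Q}(N+Q+1)T\pi_{\rm I}\le\frac1{16}$.*

*(b) It runs on Instance II without codes, and $(N+1)T\pi_{\rm II}\le\frac1{16}$.*

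*Proof.* Put $Q=0$ in case (b). Fix the random bits of the algorithm and the samples $\xi_1,\dots,\xi_N$. The *level* of a run is the number of samples equal to $1$ in its completed rounds, capped at $T$.

Suppose that a point chosen at level $j$ touches no key with index greater than $j$. Then two facts hold near that point.

1. The function $A$ is unchanged if $\mu(d_k)$ and $\varphi(d_k)$ are replaced by zero for all $k>j$. The resulting function depends only on $u_1,\dots,u_j$.
2. The function $W$ is unchanged if all $W_k$ with $k>j+1$ are dropped, because their gates are positive. The resulting function depends only on keys with index at most $j+1$.

In Instance I, the piece index of the point also names either the zero piece or a piece with $k\le j+1$.

Define a *simulated run* by computing all answers at level $j$ from these two reduced functions, whether or not the points touch later keys. In Instance II, apply the code rule to the reduced $W$. This gives a single simulated run. In Instance I, define one simulated run for every list of $N+Q$ piece indices. It reads the piece index of each query from the list, and uses the zero piece if the list names one with $k>j+1$. There are at most $(4T+1)^{N+Q}$ lists. All runs are cut off at the given budgets.

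In a simulated run, code answers and answers with $\xi=0$ at level $j$ depend only on $u_1,\dots,u_j$. Answers with $\xi=1$ may also depend on $u_{j+1}$, but they raise the level. Hence the points chosen at levels below $k$, including a possible output, are functions of $u_1,\dots,u_{k-1}$. There are at most $N+Q+1$ such points.

Apply (4.6) and take a union bound over these points, over $k$, and over the lists. With probability at least $\frac{15}{16}$, no point of any simulated run touches a key whose index exceeds its level. On this event, induction over the queries shows that the true run equals a simulated run. In Instance I, it is the run whose list consists of the true piece indices.

Finally, Markov's inequality gives $\Pr(\xi_1+\dots+\xi_N\ge T)\le Np/T\le\frac18$. With probability at least $\frac{13}{16}$, the output is therefore chosen at a level below $T$ and does not touch key $T$. ∎

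It remains to rescale. For $\gamma,\ell>0$, let
$$
f(z)=\gamma\ell\,F(z/\ell),\tag{4.7}
$$
and rescale the branches and samples in the same way. If $\gamma=\epsilon/\epsilon_0$ and $\ell\delta_0\ge\delta$, then every $(\delta,\epsilon)$-stationary point $z$ of $f$ gives a $(\delta_0,\epsilon_0)$-stationary point $z/\ell$ of $F$.

In the next two theorems, $c>0$ is an absolute constant, and the budgets of an algorithm do not depend on the dimension. An algorithm *fails* if its output is not $(\delta,\epsilon)$-stationary.

**Theorem 4.1 (lower bound with codes).** *Let $m\ge13$, $G\ge\sqrt{\Delta L}$, and*
$$
\delta_m=\max\Big\{\delta,\ \frac\epsilon L,\ \frac\sigma{mL}\Big\}.
$$
*Suppose that $\epsilon\le c\sigma$ and $\epsilon\delta_m\le c\Delta$. Consider any algorithm with a finite budget of code queries and at most*
$$
c\,\frac{\Delta\sigma^2}{\epsilon^3\delta_m}
$$
*gradient evaluations. It fails with probability at least $\frac34$ on some instance that satisfies Assumption 2.1 and has $|\Theta|\le m$.*

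*Proof.* Use Instance I and (4.7) with
$$
M=\Big\lfloor\frac{m-1}4\Big\rfloor\ge\frac m8,\qquad\gamma=8\epsilon,\qquad p=\Big(\frac{C_1\gamma}\sigma\Big)^2,\qquad\ell=C_2\delta_m,\qquad T=\Big\lfloor\frac{c_1\Delta}{\epsilon\delta_m}\Big\rfloor.
$$
We choose the absolute constants $C_2$, $c_1$ and $c$ in this order.

By (4.2) and (4.3), the variance is at most $\gamma^2C_1^2/p=\sigma^2$. By Minkowski's inequality, the mean-square Lipschitz constant is at most
$$
\frac\gamma\ell\Big(\Lambda+\frac{C_1}{M\sqrt p}\Big)=\frac{\gamma\Lambda+\sigma/M}{\ell}.
$$
For large $C_2$, this is at most $L$, and also $\ell\delta_0\ge\delta$.

By Lemma 4.1(a), the initial gap is at most $C\gamma\ell T$, and the squared Lipschitz constant of $f$ is at most $C\gamma^2T$. For small $c_1$, these are at most $\Delta$ and $\Delta L$, respectively.

For small $c$, we have $p\le1$ and $T\ge1$, and the gradient budget is at most $T/(8p)$. None of these bounds involves $q$, so we can take $q$ large enough for Lemma 4.2(a). By Proposition 4.1, the failure probability averaged over the keys is at least $\frac{13}{16}$. Some fixed choice of keys attains this bound. ∎

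**Theorem 4.2 (lower bound without codes).** *Let $G\ge\sqrt{\Delta L}$, and put*
$$
\bar\delta=\max\Big\{\delta,\frac\epsilon L\Big\},\qquad N_0=\frac{\Delta\sigma^2}{\epsilon^3\bar\delta},\qquad q=\lceil64\ln(2+N_0)\rceil.
$$
*Suppose that $q\epsilon^2\le c\sigma^2$ and $q^3\epsilon\bar\delta\le c\Delta$. Consider any algorithm without codes that makes at most $cN_0/q^4$ gradient evaluations. It fails with probability at least $\frac34$ on some instance that satisfies Assumption 2.1 with $m=|\Theta|=6q+1$. In this instance, every sampled objective is continuous and every sampled branch is $L$-smooth.*

*Proof.* Use Instance II and (4.7) with
$$
\gamma=8\sqrt q\,\epsilon,\qquad p=\frac{\gamma^2}{\sigma^2},\qquad\ell=\frac{\bar\delta}{\delta_0}\le Cq^2\bar\delta,\qquad T=\Big\lfloor\frac{c_1\Delta}{q^3\epsilon\bar\delta}\Big\rfloor.
$$
The sampled objective is a rescaling of $A+\xi W/p$, so it is continuous. The $w_\theta$ are affine with gradients of norm at most $1$. Hence the variance is at most $\gamma^2/p=\sigma^2$, and every sampled branch has smoothness constant at most $\gamma\Lambda/\ell=\epsilon/\bar\delta\le L$.

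By Lemma 4.1(a), the initial gap is at most $C\gamma\ell\sqrt q\,T$, and the squared Lipschitz constant is at most $C\gamma^2qT$. For small $c_1$, these are at most $\Delta$ and $\Delta L$.

For small $c$, we have $p\le1$ and $T\ge1$, and the budget $N$ satisfies $N\le T/(8p)$. Also $N,T\le N_0$, so
$$
(N+1)T\pi_{\rm II}\le2(2+N_0)^{-6}\le\tfrac1{16}.
$$
Thus Lemma 4.2(b) applies. The probability that two of $u_0,\dots,u_T$ coincide is at most $T^22^{-q}\le\frac1{16}$.

By Proposition 4.1, with probability at least $\frac34$ the keys are distinct and the algorithm fails. Averaging over the keys gives the required instance. ∎

Combining the three theorems gives the comparison announced in the introduction.

**Corollary 4.1.** *Fix $\Delta,L,\sigma$ and $G\ge\sqrt{\Delta L}$. Let $\delta=\epsilon/L$, let $\epsilon$ be sufficiently small, and require success with probability at least $\frac12$ in every dimension.*

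*(a) For $13\le m\le\sigma/\epsilon$, the optimal number of gradient evaluations with codes is $m\Delta L\sigma/\epsilon^3$, up to a logarithmic factor. This remains true if code queries are counted too.*

*(b) For $m=\lceil2000\ln(1/\epsilon)\rceil$, a total of $\widetilde O(\epsilon^{-3})$ gradient evaluations and code queries suffices. Without codes, $\widetilde\Omega(\epsilon^{-4})$ gradient evaluations are necessary.*

*Proof.* In (a), we have $\delta_m=\sigma/(mL)$ and $m^2\Delta L/\epsilon^2\le m\Delta L\sigma/\epsilon^3$. Apply Theorems 3.1 and 4.1. In (b), the parameter of Theorem 4.2 satisfies $6q+1=1536\ln(1/\epsilon)+O(1)\le m$. Apply Theorems 3.1 and 4.2. ∎

In particular, no algorithm without codes has complexity $\operatorname{poly}(m)\,\epsilon^{-a}$ for any $a<4$. The exponent four is attained by the general Lipschitz method of [10].

A polynomial gap persists under any finite moment bound on the noise. For $s\ge2$, take $p=(2\gamma/\sigma)^{s/(s-1)}$ in the proof of Theorem 4.2. The $s$th moment of the noise is then at most $2\gamma^sp^{1-s}\le\sigma^s$. At $\delta=\epsilon/L$, the lower bound $T/(8p)$ becomes $\widetilde\Omega(\epsilon^{-3-1/(s-1)})$.

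## 5 Conclusion

Under Assumption 2.1, exact branch codes give piecewise-smooth stochastic problems the $\epsilon^{-3}$ rate of smooth ones. Up to logarithms, the price is a factor linear in the number of nearby branches, and this factor is necessary for $m=O(1/\epsilon)$. Without codes, logarithmically many branches can remove the benefit of variance reduction.

Three questions remain open.

1. The lower bounds use the rule that a sample is discarded after its round. Instance II becomes easy if a sample with $\xi=1$ can be stored, and we do not know whether codes improve the exponent when samples are reusable.
2. Our separation lets $m$ grow logarithmically. It does not settle the complexity without codes for a fixed $m$.
3. We have not shown that the number of code queries in Theorem 3.1 is optimal.

## References

[1] F. Luo. Structured nonsmooth optimization using functional encoding and branching information. arXiv:2404.16273, 2024.

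[2] L. M. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.

[3] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[4] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program. 199, 2023.

[5] N. H. Pham, L. M. Nguyen, D. T. Phan, Q. Tran-Dinh. ProxSARAH: An efficient algorithmic framework for stochastic composite nonconvex optimization. J. Mach. Learn. Res. 21, 2020.

[6] J. Zhang, L. Xiao. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. Math. Program. 195, 2022.

[7] A. A. Goldstein. Optimization of Lipschitz continuous functions. Math. Program. 13, 1977.

[8] J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. ICML, 2020.

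[9] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. NeurIPS, 2022.

[10] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.

[11] G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

[12] X. Y. Han, A. S. Lewis. Survey descent: A multipoint generalization of gradient descent for nonsmooth optimization. SIAM J. Optim. 33, 2023.

[13] Z. Zhang, S. Sra. Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. arXiv:2507.19465, 2025.

[14] Z. Lin, Z. Zhang. Accelerated prox-level methods for unknown piecewise-smooth optimization I: Convex optimization. arXiv:2601.14680, 2026.

[15] K. A. Khan, J. Larson, S. M. Wild. Manifold sampling for optimization of nonconvex functions that are piecewise linear compositions of smooth components. SIAM J. Optim. 28, 2018.

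[16] J. Hückelheim, J. Larson, M. Menickelly. Branch-extended automatic differentiation. arXiv:2611.08637, 2026.

[17] S. Kong, A. S. Lewis. The cost of nonconvexity in deterministic nonsmooth optimization. Math. Oper. Res. 49, 2024.

[18] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program. 184, 2020.

[19] A. S. Nemirovsky, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

## Appendix A Auxiliary results

We use two classical inequalities.

- **Ville.** A nonnegative supermartingale with constant initial value $Z_0$ satisfies $\Pr(\sup_tZ_t\ge a)\le Z_0/a$ for $a>0$.
- **Hoeffding.** If $u$ is uniform on $\{\pm q^{-1/2}\}^q$, $v\ne0$ and $t>0$, then $\Pr(\langle u,v\rangle\ge t\|v\|)\le e^{-qt^2/2}$.

The following facts are also standard. The second is the robust selection rule of [19].

**Proposition A.1.** *If $v$ has least norm in a convex set, then $\langle w,v\rangle\ge\|v\|^2$ for every $w$ in that set.*

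*Proof.* The derivative of $\|v+t(w-v)\|^2$ at $t=0$ is nonnegative. ∎

**Proposition A.2.** *Let $J$ be odd, and suppose that more than half of $v^1,\dots,v^J$ lie within $\eta$ of $v^*$. Then any $v^j$ with smallest median distance to these $J$ vectors lies within $3\eta$ of $v^*$.*

*Proof.* A vector within $\eta$ of $v^*$ has median distance at most $2\eta$. The selected vector is therefore within $2\eta$ of more than half of the vectors. At least one of those is within $\eta$ of $v^*$. ∎
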